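# STRATEGIC EXPERIMENTATION ON THE INFORMATION CLOCK: A SHORT PROOF OF THE BOLTON–HARRIS THEOREM

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that the discounted Brownian bandit game of Bolton and Harris (1999) has exactly one symmetric equilibrium in stationary Markov strategies, up to null sets of beliefs, and that with two or more players this equilibrium has two cutoffs. Strategies need only be measurable, play being constructed by the standard time change. Existence comes from the intermediate value theorem. Uniqueness comes from measuring time by accumulated experimentation: two elementary deviations then force any equilibrium payoff to solve an ordinary differential equation. No fixed-point theorem and no existence or regularity theory for Bellman equations is used.

KEYWORDS: Strategic experimentation, Brownian bandit, Markov equilibrium, time change.

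## 1. INTRODUCTION

THIS PAPER REPROVES THE MAIN THEOREM of Bolton and Harris (1999, Theorem 11 and Section 5.4). In their game, $N$ players share their observations of a risky action of unknown quality. The theorem says that the symmetric stationary Markov equilibrium exists and is unique. With $N\ge2$, equilibrium experimentation is zero below one cutoff, full above a second, and rises continuously in between.

The original proof starts from the best response to an arbitrary measurable strategy. The value of that response is identified with the unique Sobolev-space solution of a degenerate Bellman equation. This step is presented informally, and rigor is referred to an unpublished appendix and to monographs including Krylov (1980). The proof continues with convexity and monotonicity properties of best responses, bounds from the team problem, a case analysis of equilibrium, and Tarski's theorem.

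We never solve the general best-response problem. If time is measured by the stock of experimentation, the belief follows one fixed diffusion whatever the players do, and strategies determine only how long each unit of information takes to arrive and who pays for it. Two deviations can then be evaluated directly. Experimenting full time for a short while yields continuity and smooth pasting. Minimizing the cost per unit of information yields the equilibrium strategy and a differential equation for the payoff. That equation has at most one admissible solution, and we write one down.

Several ingredients are borrowed. The differential equation, the formula for the strategy, and the idea of showing that the difference of two equilibrium payoffs is convex are all due to Bolton and Harris (1999). Dividing the Bellman equation by total experimentation is a device of Bolton and Harris (2000) and Keller and Rady (2020) for undiscounted games. Time changes are standard in single-agent problems; see Mandelbaum (1987) and Ekström and Karatzas (2021). Constructing an equilibrium by pasting solutions at cutoffs is the method of Keller, Rady, and Cripps (2005) and Keller and Rady (2010) for Poisson bandits. Hörner, Klein, and Rady (2021, Section 3) report that the last of these proofs adapts to payoffs with a Brownian component, with details available on request; we have not seen those details. Our contribution is the direct passage from the absence of profitable deviations to the differential equation, with no regularity assumed of the strategy or its payoff.

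Section 2 states the game, and Section 3 introduces the clock. Section 4 derives necessary conditions for equilibrium. Section 5 proves the theorem, and checks that it also holds under the Bellman characterization of equilibrium used by Bolton and Harris. We rely only on textbook stochastic calculus, as in Karatzas and Shreve (1988, Chapter 3).

## 2. THE GAME

There are $N\geq1$ risk-neutral players with discount rate $r>0$. At date $t$, player $i$ gives a fraction $\alpha_i(t)\in[0,1]$ of her time to the risky action, which pays her
$$\alpha_i\mu\,dt+\alpha_i^{1/2}\sigma\,dZ_i .$$
The rest of her time earns the known mean return $s$, plus uninformative noise. Here $\sigma>0$, the $Z_i$ are independent Brownian motions, and $\mu\in\{l,h\}$ is unknown, with $l<s<h$. Allocations and payoffs are public. A *play* is any realization of this model in which allocations are nonanticipating and reveal nothing about $\mu$ beyond what past payoffs reveal.

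Let $p_t$ be the common posterior probability that $\mu=h$. The beliefs $0$ and $1$ are absorbing, with obvious optimal actions, so all functions of the belief will be defined on $(0,1)$. Put
$$b=\frac{s-l}{h-l},\qquad \lambda=\frac{2r\sigma^2}{(h-l)^2},\qquad A(p)=\frac{p^2(1-p)^2}{\lambda},\qquad c(p)=b-p .$$
Choose units of time and payoff so that $r=1$ and $h-l=1$; this leaves $b$ and $\lambda$ unchanged. Then $c$ is the opportunity cost of experimenting, and player $i$'s expected payoff net of $s$ is
$$E\int_0^\infty e^{-t}\alpha_i(t)(\mu-s)\,dt=-E\int_0^\infty e^{-t}\alpha_i(t)\,c(p_t)\,dt. \tag{1}$$

## 3. BELIEFS AND THE CLOCK

Let $\tau(t)=\int_0^t\sum_i\alpha_i$ be the *stock* of experimentation. The pooled risky payoff has drift $\mu\,d\tau$ and quadratic variation $\sigma^2d\tau$. By Girsanov's formula, the log-odds of $p_t$ exceed their initial value by $\sigma^{-2}$ times the pooled payoff net of $\frac12(h+l)\tau(t)$. Hence, in every play, $p_t$ is a continuous martingale with
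$$d\langle p\rangle_t=2A(p_t)\,d\tau(t). \tag{2}$$

To construct plays, let $Y_\tau=\mu\tau+\sigma B_\tau$ be the pooled payoff as a function of the stock, where $B$ is a Brownian motion. Let $X_\tau$ be the corresponding posterior. It is a strong Markov martingale in $(0,1)$ with generator $A\,d^2/dp^2$, and its law does not involve the strategies.

Suppose that one player uses a Borel rule $\alpha:(0,1)\to[0,1]$ and the others use $\xi$. Put $K=\alpha+(N-1)\xi$. The stock reaches the level $\tau$ at the date
$$T^\alpha_\tau=\int_0^\tau\frac{du}{K(X_u)}\in[0,\infty].$$
So we set $\tau(t)=\inf\{\tau:T^\alpha_\tau>t\}$ and $p_t=X_{\tau(t)}$. Individual payoffs are recovered by sharing $dY$ in proportion to the allocations and adding independent noise that sums to zero. This is the usual time-change construction (Karatzas and Shreve (1988, Section 5.5)), and it is unaffected by changes of $K$ on a null set.

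While the stock grows, $\tau'(t)=K(p_t)$ almost everywhere, so the players follow their rules. If $T^\alpha$ jumps to infinity, the stock *stalls*, and nobody experiments again.

**DEFINITION 1:** A Borel function $\xi:(0,1)\to[0,1]$ is a *symmetric equilibrium* if, from every prior:

(i) the play generated by $T^\xi$ follows $\xi$, that is, it almost surely stalls only where $\xi=0$;

(ii) no play in which $N-1$ players follow $\xi$ gives the remaining player more than the play in (i).

Condition (i) says only that the strategy is carried out. The deviations in (ii) need not be Markov. Like Bolton and Harris, we identify strategies that agree almost everywhere.

We shall use two standard facts about $X$, started at $p$.

First, let $S$ be the exit time from a compact interval with $p$ in its interior. Since $X$ is a martingale, $E\psi(X_S)$ is the value at $p$ of the chord of $\psi$ over that interval, for any function $\psi$.

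Secondly, $X$ has an occupation density: for all Borel $\phi\ge0$,
$$\int_0^\tau\phi(X_u)\,du=\int\phi(q)L_\tau(q)\,dq. \tag{3}$$
Almost surely, for every $\tau>0$, the function $L_\tau$ is continuous, vanishes at beliefs not yet visited, and is *positive at $p$*. These are properties of Brownian local time (Karatzas and Shreve (1988, Section 3.6)). They carry over because, given $\mu$, the log-odds of $X$ are a Brownian motion with drift.

## 4. SYMMETRIC EQUILIBRIA: NECESSARY CONDITIONS

Fix a symmetric equilibrium $\xi$. Changing variables in (1), its net payoff from the prior $p$ is
$$v(p)=-\frac1N\,E\int_0^\infty e^{-T^\xi_\tau}c(X_\tau)\,d\tau. \tag{4}$$
For a rule $\alpha$, put
$$M^\alpha_\tau=e^{-T^\alpha_\tau}v(X_\tau)-\int_0^\tau e^{-T^\alpha_u}\,\frac{\alpha c}{K}(X_u)\,du ,$$
reading $\alpha/K$ as $1/N$ when $\alpha=\xi$. These processes are bounded.

Let $S$ be a finite stopping time of $X$. By the strong Markov property, $M^\xi_S$ is the conditional expectation at $S$ of the realized payoff in (4). In particular, $M^\xi$ is a martingale. Likewise, if $T_S^\alpha<\infty$, a player who uses $\alpha$ until the stock reaches $S$, and $\xi$ afterwards, earns $EM^\alpha_S$. Hence
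$$EM^\xi_S=v(p),\qquad EM^\alpha_S\le v(p). \tag{5}$$

### 4.1. *Smooth Pasting*

**LEMMA 2:** *The payoff $v$ is continuous, and satisfies*
$$\max\{0,\,p-b\}\le v(p)\le(1-b)p. \tag{6}$$
*At every zero of $v$, the derivative $v'$ exists and equals $0$.*

A convex kink is impossible because a brief spell of full experimentation would exploit it.

PROOF: Always playing safe, which merely slows the clock by the factor $(N-1)/N$, earns $0$. Always experimenting earns $p-b$. The upper bound follows from the left side of (1).

Now take $\alpha\equiv1$, and let $S$ be the exit time from a compact interval around $p$. Since $K\ge1$, $0\le v\le1$, and $|c|\le1$, we have $M^\alpha_S\ge v(X_S)-2S$. Choose $G$ with $AG''=2$. Dynkin's formula gives $2ES=EG(X_S)-G(p)<\infty$, so (5) yields
$$(v-G)(p)\ge E(v-G)(X_S).$$
Thus $v-G$ lies above its chords, and is concave. It follows that $v$ is continuous and has one-sided derivatives with $v'_-\ge v'_+$. At a zero, $v\ge0$ forces $v'_-\le0\le v'_+$, so both vanish. *Q.E.D.*

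### 4.2. *The Cost of Information*

**LEMMA 3:** *On the open set $O=\{v>0\}$, the payoff $v$ is twice continuously differentiable, and*
$$Av''=\max\Big\{c,\ \frac{v+c}{N}\Big\},\qquad\quad \xi=\frac{v}{\max\{v,(N-1)c\}}\quad\text{a.e.} \tag{7}$$
*In the interior of $\{v=0\}$, we have $\xi=0$.*

The idea is as follows. Per unit of time, a player loses $v$ through discounting, pays $\alpha c$ for her experiments, and receives $K$ units of information. Her cost per unit of information is therefore
$$g_\alpha=\frac{v+\alpha c}{K}=c+\frac{v-(N-1)\xi c}{\alpha+(N-1)\xi}.$$
In equilibrium she must be minimizing it.

PROOF: Let $p\in O$. By (4), there is a $\tau>0$ such that $T^\xi_\tau<\infty$ with positive probability. By (3), $1/\xi$ is then integrable near $p$. So $1/\xi$ is locally integrable on $O$, and in particular $\xi>0$ almost everywhere on $O$.

Let $\alpha=1$ where $v\ge(N-1)\xi c$, and $\alpha=0$ elsewhere. On $O$ we have $K\ge\xi$ (when $N=1$, because $\alpha=1$), and $g_\alpha\le g_\xi$ wherever $\xi>0$.

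Let $S$ be the exit time from a compact interval $I\subset O$ around $p$. By (3), both $T^\xi$ and $T^\alpha$ are finite and continuous on $[0,S]$. Since $M^\xi$ is a martingale, $v(X)$ is a continuous semimartingale there. The product rule gives
$$e^{T^\xi}dM^\xi=dv(X)-g_\xi(X)\,d\tau,\qquad e^{T^\alpha}dM^\alpha=dv(X)-g_\alpha(X)\,d\tau. \tag{8}$$
Subtracting,
$$dM^\alpha=e^{-T^\alpha}(g_\xi-g_\alpha)(X)\,d\tau+e^{T^\xi-T^\alpha}dM^\xi .$$
The first term is nonnegative, the second is a local martingale, and $M^\alpha$ is bounded. Localizing and using (5), we obtain
$$E\int_0^S e^{-T^\alpha_\tau}(g_\xi-g_\alpha)(X_\tau)\,d\tau=EM^\alpha_S-v(p)\le0 .$$
By (3), $g_\xi=g_\alpha$ almost everywhere near $p$, and hence almost everywhere on $O$.

At almost every point of $O$, then, either $v=(N-1)\xi c$, or $\xi=\alpha=1$ and $v\ge(N-1)c$. In both cases $v/\xi=\max\{v,(N-1)c\}$. This is the formula for $\xi$, and it gives
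$$g_\xi=\frac{v/\xi+c}{N}=\max\Big\{c,\ \frac{v+c}{N}\Big\}\quad\text{a.e. on }O.$$
The right side is continuous, so it equals $AF''$ for some $F\in C^2(O)$. By (8) and Itô's formula, $(v-F)(X)$ stopped at $S$ is a bounded local martingale, from any prior in $I$. Hence $v-F$ coincides with its chord on $I$. So $v$ is $C^2$ and $v''=F''$.

Finally, $c>0$ in the interior of $\{v=0\}$, by (6). If $S$ is the exit time from a compact interval around $p$ in that interior, (5) reads
$$E\int_0^Se^{-T^\xi_\tau}c(X_\tau)\,d\tau=0 .$$
So $T^\xi_\tau=\infty$ for all $\tau>0$, almost surely. The stock stalls at once, and condition (i) gives $\xi(p)=0$. *Q.E.D.*

## 5. SYMMETRIC EQUILIBRIA: EXISTENCE AND UNIQUENESS

For $n\geq1$, let $\gamma_n>0$ solve $n\gamma_n(\gamma_n+1)=\lambda$, and put
$$z_n(p)=p^{-\gamma_n}(1-p)^{1+\gamma_n},\qquad p_n^*=\frac{b\gamma_n}{1+\gamma_n-b}.$$
Differentiation gives
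$$nAz_n''=z_n,\qquad \frac{z_n'}{z_n}=-\frac{\gamma_n+p}{p(1-p)},\qquad -1-c\,\frac{z_n'}{z_n}=\frac{(1+\gamma_n-b)(p_n^*-p)}{p(1-p)}. \tag{9}$$

### 5.1. *The Theorem*

**THEOREM 4:** *For every $N\ge1$ there is a symmetric equilibrium $\xi$, and it is unique up to a null set. If $N=1$, it is the indicator of $\{p>p_1^*\}$. If $N\ge2$, there are cutoffs $0<\underline p<\bar p<b$ such that $\xi=0$ up to $\underline p$, $\xi=1$ from $\bar p$ on, and $\xi$ rises continuously, strictly, and convexly from $0$ to $1$ in between.*

PROOF: *Construction.* Write $z=z_N$ and $\beta=1+Ncz'/z$. We seek $0<\underline p\le\bar p<b$ with
$$\int_{\underline p}^{\bar p}\frac{c(q)}{A(q)}\,dq=\beta(\bar p),\qquad \int_{\underline p}^{\bar p}(\bar p-q)\frac{c(q)}{A(q)}\,dq=(N-1)c(\bar p). \tag{10}$$
Since $\beta(0+)=-\infty$ and $\beta(b)=1$, the function $\beta$ has a largest zero $q_0$ in $(0,b)$. Since $c/A$ is positive on $(0,b)$ and not integrable at $0$, the first equation determines $\underline p\in(0,\bar p]$ as a continuous function of $\bar p\in[q_0,b]$.

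Now consider the second equation. At $\bar p=q_0$ its left side is zero and its right side is nonnegative. At $\bar p=b$ its left side is positive and its right side is zero. So it holds at some $\bar p\in[q_0,b)$. If $N\ge2$, it forces $\underline p<\bar p$. If $N=1$, it forces $\underline p=\bar p$, so that $\beta(\bar p)=0$ and $\bar p=p_1^*$ by (9).

Define $v$ and $\xi$ by the following table, whose last column records $y=Av''$. At $\underline p$ we set $y=0$.

| Beliefs | $v(p)$ | $\xi$ | $y$ |
|---|---|---|---|
| $(0,\underline p]$ | $0$ | $0$ | $0$ |
| $(\underline p,\bar p]$ | $\int_{\underline p}^{p}(p-q)\,c(q)/A(q)\,dq$ | $v/((N-1)c)$ | $c$ |
| $(\bar p,1)$ | $-c(p)+Nc(\bar p)\,z(p)/z(\bar p)$ | $1$ | $(v+c)/N$ |

Equations (10) say that the slopes and values of $v$ match at $\bar p$. So $v$ is $C^1$, convex, and strictly increasing above $\underline p$, and $v$, $v'$, and $y$ are bounded. On the middle interval, $v$ and $1/c$ are positive, increasing, and convex. Hence $\xi$ has the stated shape.

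*Verification.* The difference $y-c$ is negative on the first interval and zero on the second. On the third it equals $(v-(N-1)c)/N$, which increases strictly from zero. Moreover $v=\xi(Ny-c)$ on all three. Hence, for every $\alpha\in[0,1]$,
$$v-\big[(\alpha+(N-1)\xi)\,y-\alpha c\big]=(\xi-\alpha)(y-c)\ge0. \tag{11}$$
Take any play in which the others follow $\xi$ and the remaining player chooses $\alpha(t)$. Itô's formula holds for functions with an absolutely continuous derivative (Karatzas and Shreve (1988, Section 3.7)), so it applies to $e^{-t}v(p_t)$. By (2) and (11), her payoff (1) equals
$$v(p)-E\int_0^\infty e^{-t}\big(\xi(p_t)-\alpha(t)\big)\,(y-c)(p_t)\,dt .$$
This is at most $v(p)$, with equality if she follows $\xi$. Also, $\xi$ is locally bounded away from zero on $(\underline p,1)$, so the stock can stall only where $\xi=0$. Thus $\xi$ is a symmetric equilibrium with payoff $v$.

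*Uniqueness.* Let $v_1$ and $v_2$ be the payoffs of two symmetric equilibria. By (6) and (7), $v_1$ is convex on each component of $\{v_1>0\}$, and tends to $0$ at its left end. So $v_1'>0$ wherever $v_1>0$.

By (6), $v_1-v_2$ tends to $0$ at both ends of $(0,1)$. Suppose that it has a positive maximum, and let $q$ be the largest maximizer. Both payoffs are differentiable at $q$, by Lemmas 2 and 3, and $v_1(q)>0$. Hence $v_2'(q)=v_1'(q)>0$, and Lemma 2 gives $v_2(q)>0$.

Both payoffs therefore satisfy (7) near $q$. The right side of the differential equation is nondecreasing in $v$, so $v_1-v_2$ is convex near $q$. A convex function with an interior maximum is constant, which contradicts the choice of $q$.

Hence $v_1\le v_2$, and by symmetry $v_1=v_2$. Every symmetric equilibrium thus has the payoff in the table, and Lemma 3 determines its strategy almost everywhere. *Q.E.D.*

### 5.2. *Free Riding and Encouragement*

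A planner who maximizes the average payoff of $n$ players faces the one-player problem with $nA$ in place of $A$. By Theorem 4, her cutoff is $p_n^*$.

**COROLLARY 5:** *If $N\ge2$, then $p_N^*<\underline p<p_1^*$.*

Equilibrium experimentation therefore stops sooner than is efficient, but later than it would for a player on her own.

PROOF: Put $\phi=v+c$ and $W_n=\phi'z_n-\phi z_n'$. Then $W_n(1-)=0$, and by (9), $W_n(\underline p)$ has the sign of $p_n^*-\underline p$. Moreover
$$W_n'=\frac{z_n}{A}\Big(y-\frac{\phi}{n}\Big).$$
The table shows that $\phi/N\le y<\phi$ on $(\underline p,1)$, the first inequality being strict on $(\underline p,\bar p)$. Hence $W_N(\underline p)<0<W_1(\underline p)$. *Q.E.D.*

### 5.3. *The Bellman Formulation*

Bolton and Harris (1999, equations (8) and (9)) work with a different description of equilibrium. The net value $v$ of a best response to $\xi$ has an absolutely continuous derivative and, with $y=Av''$,
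$$v=\max_{\alpha\in[0,1]}\big[(\alpha+(N-1)\xi)\,y-\alpha c\big]\quad\text{a.e.},$$
the maximum being attained at $\alpha=\xi$. Theorem 4 holds under this description too, so it does not hinge on our way of constructing play.

Indeed, the pair in the table qualifies, by (11). Conversely, take any qualifying pair. As a value function $v$ obeys (6), and since it is $C^1$, the conclusions of Lemma 2 hold. Almost everywhere we have $v=\xi(Ny-c)$. Where $v>0$ this forces $\xi>0$, so:

- $y\ge c$, with equality unless $\xi=1$;
- $Ny-c=v/\xi\ge v$, with equality if $\xi=1$.

These two statements give (7) almost everywhere on $\{v>0\}$, and $v$ is $C^2$ there because the right side of the differential equation is continuous. In the interior of $\{v=0\}$ we have $y=0<c$, so $\xi=0$ almost everywhere. The conclusions of Lemma 3 therefore hold as well, and the uniqueness argument applies unchanged.

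## 6. CONCLUSION

On the information clock, symmetric equilibrium reduces to a static problem: each player minimizes her cost per unit of information. The resulting cost, $\max\{c,(v+c)/N\}$, is nondecreasing in the payoff, which gives uniqueness. Each of its two branches can be integrated explicitly, which gives existence. The argument uses both the symmetry of the strategies and the fact that the belief is a one-dimensional diffusion. It does not address asymmetric or non-Markov equilibria.
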